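# How Universal Is the Universal SPRT? Exact Conditions for Calibration with Stabilized Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

To test a mean, the universal sequential probability ratio test (uSPRT) of Bibaut, Kallus and Lindon divides each observation by a standard deviation estimated from the earlier ones. After a burn-in $t_0$, it monitors the sum against a normal-mixture boundary. We determine exactly the iid laws with finite mean for which its type-I error tends to the nominal level $\alpha$. They form a strictly smaller class than the domain of attraction of the normal law, which is the answer for the $t$-test. On that domain we prove that coverage equals $(1-\alpha)e^{-\Lambda(t_0)}+o(1)$ for an explicit series $\Lambda$. The type-I error can therefore tend to $\alpha$, oscillate between $\alpha$ and $1$, or equal $1$ for every burn-in, although the sum is asymptotically normal in all three cases. For regular tails, a logarithmic integral decides between $\alpha$ and $1$. For some laws in the domain no predictable weights restore calibration, whereas clipping restores it on the whole domain. For martingale differences, we replace the strong-invariance assumption by a nearly necessary and sufficient condition on single observations.

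## 1 Introduction

Much of the appeal of the $t$-test is that it can be used without knowing the distribution of the data, and the extent of this freedom is known exactly. Student's statistic is asymptotically standard normal if and only if the observations are centered and belong to the domain of attraction of the normal law [Giné et al., 1997]. This domain, which we abbreviate DAN, contains every law with finite variance and many without.

Bibaut et al. [2022] seek the same freedom for experiments that are monitored continuously. They weight each observation by a variance estimate computed from the past, which preserves the martingale property. They then wait for a burn-in period and apply a Gaussian sequential test. Under a strong-invariance assumption, they show that the probability of ever rejecting a true hypothesis tends to $\alpha$, and they call the test universal. Their guarantee requires finite variances, as do the later guarantees that we review in Section 8.

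In this paper we ask how far the universality extends. *For which distributions is the uSPRT calibrated, and what does it do for the others?*

DAN is the natural guess, and we show that the stabilized sum does converge to Brownian motion throughout DAN. The guess is nevertheless wrong. A weight computed from the past cannot react to the observation that it multiplies, so one observation can carry the sum across the boundary. Over any horizon proportional to the burn-in, this has vanishing probability. Over an unlimited horizon the probabilities accumulate, because the normal-mixture boundary has order $\sqrt{t\log t}$ and $\sum 1/(t\log t)$ diverges.

Our analysis has two parts. The first shows, for dependent observations, that every late rejection is asymptotically caused by a single observation. The second shows, for iid observations, that such observations arrive in a Poisson manner, independently of the early Brownian behavior. Together they give a product formula for coverage, and from it a necessary and sufficient condition for calibration.

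**Structure of the paper.** Section 2 defines the test and Section 3 recalls its behavior on Brownian data. Section 4 treats martingale differences, and Section 5 treats stabilized observations with possibly infinite variance. Section 6 combines the two to give the main results. Section 7 applies them to inverse propensity weighting. We discuss earlier work in Section 8 and conclude in Section 9. All proofs are in the appendix.

## 2 Setup

Let $X_1,X_2,\dots$ be adapted to a filtration $(\mathcal F_t)$, and let $S_t=\sum_{s\le t}X_s$. We call $(X_t)$ a martingale difference sequence (MDS) if $E[|X_t|\mid\mathcal F_{t-1}]<\infty$ and $E[X_t\mid\mathcal F_{t-1}]=0$ almost surely.

Fix $\lambda>0$, and let $q_\alpha$ be the upper $\alpha$-quantile of $\chi^2_3$. The uSPRT rejects at time

$$\tau=\inf\{t\ge t_0:|S_t|\ge b_t\},\qquad b_t^2=(t+\lambda)\Big(q_\alpha+\log\frac{t+\lambda}{t_0}\Big).$$

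In the notation of Bibaut et al. [2022, Proposition 6], $q_\alpha=-2\log\tilde\alpha(\alpha)$. Under a true hypothesis, we call the test

- *valid* if $\limsup_{t_0\to\infty}P[\tau<\infty]\le\alpha$ for every $\alpha\in(0,1)$;
- *calibrated* if $\lim_{t_0\to\infty}P[\tau<\infty]=\alpha$ for every $\alpha\in(0,1)$.

Our main object is their first example.

**Example 1 (Stabilized sample mean).** Let $Z,Z_1,Z_2,\dots$ be iid and nondegenerate, with finite mean $\theta_0$. Let $\hat\sigma_t^2$ be the empirical variance of $Z_1,\dots,Z_t$. To test the value $\theta$, take $X_t=\omega_t(Z_t-\theta)$, where $\omega_t=1/\hat\sigma_{t-1}$ if $\hat\sigma_{t-1}>0$ and $\omega_t=1$ otherwise. The values not yet rejected form a confidence sequence, whose coverage is $P[\tau=\infty]$ computed at $\theta=\theta_0$.

We take $\theta=\theta_0=0$ from now on and write $Q_t=\sum_{s\le t}Z_s^2$. The sample mean tends to zero and $\liminf Q_t/t>0$, so

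$$\omega_t^2Q_{t-1}/t\to1\quad\text{almost surely.}\tag{1}$$

Our type-I-error results use only (1) and the predictability of $\omega_t$. They are unaffected by a degrees-of-freedom correction or a vanishing floor on $\hat\sigma_t$.

We describe the law of $Z$ through

$$G(x)=P[Z^2>x],\qquad m(x)=E[Z^2\wedge x],\qquad \varepsilon(x)=\frac{xG(x)}{m(x)}.$$

By Lévy's criterion, $Z\in\mathrm{DAN}$ if and only if $\varepsilon(x)\to0$. For real $t>0$, let $a_t=\sup\{x\ge0:t\,m(x)\ge x\}$. On DAN, $\sqrt{a_t}$ is the norming sequence of the central limit theorem. Our answers are expressed through

$$\Lambda(t_0)=\sum_{t\ge t_0}P\Big[Z^2>a_t\log\frac{et}{t_0}\Big]\in[0,\infty].$$

**Example 2 (A family inside DAN).** For $\gamma>0$, let $Z$ be symmetric, with $G(x)$ equal for large $x$ to the derivative of $\exp\{\log x/(\log\log x)^\gamma\}$. Then $\varepsilon(x)\sim(\log\log x)^{-\gamma}$. Each of these laws is in DAN, has infinite variance, and has finite moments of all orders below two.

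## 3 The Benchmark: Brownian Observations

Let $W$ be a standard Brownian motion. The threshold $q_\alpha$ comes from the following formula of Robbins and Siegmund [1970].

**Proposition 1.** *The variable $\sup_{s\ge1}\{W(s)^2/s-\log s\}$ has the $\chi_3^2$ distribution.*

We say that $S$ has the *Donsker property* if $(S_{\lfloor ns\rfloor}/\sqrt n)_{1\le s\le K}$ converges weakly to $(W(s))_{1\le s\le K}$ for every $K$. In that case, Proposition 1 and the portmanteau theorem give

$$\lim_{K\to\infty}\limsup_{t_0\to\infty}\big|P[\tau>Kt_0]-(1-\alpha)\big|=0.\tag{2}$$

The test then spends all of its $\alpha$ at times comparable to $t_0$, and any probability of rejecting later is excess error.

## 4 Going to Dependent Observations: What Causes a Late Rejection

The following condition does not require conditional variances to exist. Let $\varphi(u)=u^2\wedge|u|$.

**Assumption 1.** There is an MDS $(X'_t)$, almost surely equal to $(X_t)$ for all large $t$, with the following property. For each integer $R\ge2$ there are $C$ and $T_0$ such that, for all integers $T\ge T_0$ and all $y\in[2,T]$,

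$$P\bigg[\sum_{T<t\le RT}E\Big[\varphi\Big(\frac{X'_t}{y\sqrt T}\Big)\,\Big|\,\mathcal F_{t-1}\Big]>Cy^{-3/2}\bigg]\le Cy^{-3}.$$

Let $\mathcal C_K$ be the event that $|S_t|\ge b_t$ for some $t>Kt_0$, and let

$$D_K=\sup_{t>Kt_0}\frac{X_t^2}{t\log(et/t_0)}.$$

Both depend on $t_0$. The variable $D_K$ compares single observations with the approximate height of the boundary.

**Proposition 2.** *Suppose Assumption 1 holds. Then $S_n/\sqrt n$ is tight. Moreover, for all $\alpha,\delta\in(0,1)$, as $K\to\infty$ through powers of two,*

$$\limsup_{t_0\to\infty}\big\{P[\mathcal C_K,\ D_K\le1-\delta]+P[\mathcal C_K^c,\ D_K>1+\delta]\big\}\to0.$$

For martingales with variances, this yields the following criterion.

**Theorem 1 (Martingale differences).** *Let $(X_t)$ be an MDS with $V_t/t\to1$ almost surely, where $V_t=\sum_{s\le t}E[X_s^2\mid\mathcal F_{s-1}]$. Suppose that $t^{-1}\sum_{s\le t}E[X_s^2\mathbf 1\{X_s^2>ct\}\mid\mathcal F_{s-1}]\to0$ in probability for every $c>0$.*

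1. *If $P[D_1>1-\delta]\to0$ as $t_0\to\infty$ for some $\delta>0$, the uSPRT is calibrated.*
2. *If the uSPRT is valid, then $P[D_1>1+\delta]\to0$ for every $\delta>0$.*

Besides $V_t/t\to1$, Bibaut et al. [2022] assume that

$$\sum_t f(V_t)^{-1}E\big[X_t^2\mathbf 1\{X_t^2>f(V_t)\}\mid\mathcal F_{t-1}\big]<\infty$$

almost surely, for a nondecreasing $f(t)=O(t/\log^4t)$. This implies the Lindeberg condition above. By the conditional Borel–Cantelli lemma it also implies $X_t^2=o(t)$ almost surely. Part 1 therefore contains their fixed-level calibration theorem.

## 5 Going to Infinite Variance: The Stabilized Sum

We return to Example 1. If $E[Z^2]=\infty$, every $X_t$ has infinite conditional variance. Stabilization still works over bounded multiples of the burn-in.

**Proposition 3.** *If $Z\in\mathrm{DAN}$, then Assumption 1 holds and $S$ has the Donsker property.*

In particular, $S_t/\sqrt t$ is asymptotically standard normal on all of DAN. Fixed-sample intervals based on the stabilized sum are thus asymptotically correct there, so any failure on DAN is specific to open-ended monitoring.

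## 6 Putting It Together: The Exact Range of the uSPRT

Throughout this section the observations are those of Example 1.

### 6.1 A formula for coverage

**Theorem 2 (Coverage).** *If $Z\in\mathrm{DAN}$, then for every $\alpha\in(0,1)$,*

$$P[\tau=\infty]=(1-\alpha)\,e^{-\Lambda(t_0)}+o(1)\qquad\text{as }t_0\to\infty,$$

*where $e^{-\infty}=0$.*

The first factor is the Brownian coverage. The second is the asymptotic probability that no observation crosses the boundary on its own. It does not depend on $\alpha$, so a smaller fixed nominal level cannot remove it.

### 6.2 Characterizing calibration

**Theorem 3 (Characterization).** *For any nondegenerate law with finite mean, the following are equivalent:*

1. *the uSPRT is calibrated;*
2. *the uSPRT is valid;*
3. *$\Lambda(t_0)\to0$ as $t_0\to\infty$.*

*Each of them implies $Z\in\mathrm{DAN}$.*

In particular, there is no law for which the test is merely conservative at all levels. Since $\liminf a_t/t>0$, every law with finite variance satisfies condition 3.

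### 6.3 An integral test

**Theorem 4 (Certain rejection).** *Consider any nondegenerate law with finite mean, and let*

$$\mathcal I=\int_e^\infty\frac{\log m(x)}{x\log^2x}\,dx.$$

1. *The series $\Lambda(t_0)$ is finite for every $t_0$ or for none. In the latter case $\limsup_t|S_t|/\sqrt{t\log t}=\infty$ almost surely, so $P[\tau<\infty]=1$ for all $\alpha$, $\lambda$ and $t_0$.*
2. *If $\mathcal I=\infty$, then $\Lambda\equiv\infty$. This holds whenever $E|Z|^p=\infty$ for some $p<2$.*
3. *If $\mathcal I<\infty$ and $\sup_{u\ge x}\varepsilon(u)=O(\varepsilon(x))$, then the uSPRT is calibrated.*

In Example 2, the uSPRT is therefore calibrated when $\gamma>1$. When $\gamma\le1$, it rejects the true mean with probability one, however long the burn-in. For Student observations with $\nu>1$ degrees of freedom, it is calibrated when $\nu\ge2$ and rejects with probability one when $\nu<2$.

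Irregular tails allow a third behavior.

**Proposition 4 (Oscillation).** *If $Z\in\mathrm{DAN}$ and $\Lambda$ is finite, then $\liminf_{t_0}P[\tau<\infty]=\alpha$. There is such a law for which $\limsup_{t_0}P[\tau<\infty]=1$.*

Thus, on DAN, the type-I error can converge only to $\alpha$ or to $1$. Lengthening the burn-in can also raise it from nearly $\alpha$ to nearly $1$, infinitely many times.

### 6.4 Changing the stabilization

One might blame the empirical variance. The next result shows that even an analyst who knows the law cannot always find suitable weights.

**Theorem 5 (No predictable weights suffice).** *Let $Z$ be symmetric and integrable, with $\liminf_{x\to\infty}\varepsilon(x)\log\log x>0$. Let $(\omega_t)$ be any predictable real sequence that does not depend on $t_0$ or $\alpha$. Then the uSPRT applied to $X_t=\omega_tZ_t$ is not calibrated.*

The theorem applies to Example 2 with $\gamma\le1$, and to Student observations with $1<\nu<2$. To cover all of DAN with this boundary, one must let each observation affect its own weight. A small change is enough.

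**Proposition 5 (Clipping).** *In Example 1, replace $X_t$ by $\check X_t=(-\sqrt t)\vee(X_t\wedge\sqrt t)$. For every law in DAN, the resulting test is calibrated and rejects each $\theta\ne\theta_0$ with probability one.*

Each $\check X_t$ is monotone in $\theta$, so the confidence sets remain intervals.

## 7 Application to Inverse Propensity Weighting with Limited Overlap

Infinite variance arises even with bounded outcomes when treatment probabilities approach zero [Khan and Tamer, 2010, Ma and Wang, 2020]. Let $L$ be a standard normal covariate, and let $A\in\{0,1\}$ have known propensity $\Phi(\beta L)$, where $\Phi$ is the normal distribution function and $\beta\ge0$. Let the treated outcome $U$ be an independent random sign. The score for its mean is $Z=AU/\Phi(\beta L)$, and $E|Z|^p=E[\Phi(\beta L)^{1-p}]$.

For $\beta<1$ the variance is finite, so the uSPRT is calibrated.

For $\beta=1$ the propensity is uniform and the variance is infinite. For $x\ge1$ we have $G(x)=1/(2x)$, $m(x)=(1+\log x)/2$ and $\varepsilon(x)=1/(1+\log x)$. By Theorem 4, the test is still calibrated.

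For $\beta>1$, the bound $\Phi(-u)\le e^{-u^2/2}$ for $u\ge0$ gives $E|Z|^p=\infty$ at $p=1+\beta^{-2}<2$. The confidence sequence then has coverage zero for every burn-in.

## 8 Related Literature

Robbins and Siegmund [1970] computed the Brownian crossing probability and transferred it to iid sums with known finite variance. Bibaut et al. [2022] and Waudby-Smith et al. [2024] treat martingales through the strong invariance principle of Strassen [1967]. Gnettner and Kirch [2025] allow general boundary shapes, and Mathis and Waudby-Smith [2026] study bounded horizons. Ge and Liu [2026] and Kutta and Shao [2026] treat time series, under more than two and more than four moments respectively. To our knowledge, the open-ended guarantees in this literature all give sufficient conditions that include finite variance. Wang and Ramdas [2023] do allow infinite variance, with nonasymptotic coverage of at least $1-\alpha$, but require a known moment bound.

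Weighting by a predictable inverse standard deviation is used for fixed-sample inference by Luedtke and van der Laan [2016] and Bibaut et al. [2021]. We know of no earlier study of its almost-sure behavior without a variance. The classical self-normalized sum $\sum_{s\le t}Z_s/\sqrt{Q_t}$ is well understood. On all of DAN it satisfies Donsker's theorem [Csörgő et al., 2003] and the law of the iterated logarithm [Griffin and Kuelbs, 1989]. Our results show that predictable normalization keeps the first property and can lose the second.

Several ideas in our proofs are classical. Comparing one summand with a sum of others when the mean is infinite goes back to Kesten [1970] and Erickson [1973], and we borrow the function $x/m(x)$ from the latter. Feller [1968] studied iterated-logarithm behavior without a variance, under deterministic norming. That a few extreme terms can account for the failure of a strong limit theorem is familiar from trimmed sums [Mori, 1976]. The additional issues here are that every summand has its own random normalization and that the boundary moves with the burn-in.

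## 9 Concluding Remarks

The uSPRT for a mean is calibrated exactly when $\Lambda(t_0)\to0$. This class lies strictly between the laws with finite variance and DAN. The gap to DAN cannot be closed by other predictable weights, and clipping closes it.

The results have limits. The exact characterization concerns iid data, and for general martingales Theorem 1 leaves open the borderline case in which $D_1$ is close to $1$. On DAN, the excess rejections occur at times with $t/t_0\to\infty$, so they may be invisible in simulations of moderate length. We have also not studied expected rejection times under infinite variance.

## A Proofs

We write $n=t_0$, $\psi_t=\log(et/n)$ and $g_t=\sqrt{t\psi_t}$. Constants $C$ may change from line to line.

### A.1 Preliminary results

Let $N(x)=x/m(x)=1/E[(Z^2/x)\wedge1]$. This function is continuous and nondecreasing, tends to infinity, and is eventually strictly increasing. For large $t$ we have $N(a_t)=t$. Since $m$ is nondecreasing, for $c\ge1$,

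$$N(cx)\le cN(x),\qquad a_{ct}\ge ca_t,\qquad G(x)=\frac{\varepsilon(x)}{N(x)}\le\frac1{N(x)}.\tag{3}$$

Also $m(x)=\int_0^xG$, so $d\log m=\varepsilon\,d\log x$ and $d\log N=(1-\varepsilon)\,d\log x$.

Suppose $Z\in\mathrm{DAN}$. Then $a_{ct}/a_t\to c$ and $tG(ca_t)\to0$ for each $c>0$. For all large $x$ and all $c\ge1$,

$$N(cx)\ge c^{7/8}N(x),\qquad E[|Z|;Z^2>x]\le\frac{3\sqrt x}{N(x)},\qquad E\varphi\Big(\frac Z{\sqrt x}\Big)\le\frac4{N(x)}.\tag{4}$$

The second bound follows from the first and the identity $E[|Z|;Z^2>x]=\sqrt xG(x)+\int_x^\infty G(u)\,du/(2\sqrt u)$. The third follows from the second.

We also use the classical limit theorems for centered laws in DAN [see Giné et al., 1997, Csörgő et al., 2003]:

$$Q_n/a_n\to1\ \text{ in probability},\qquad a_n^{-1/2}\sum_{t\le ns}Z_t\Rightarrow W(s)\ \text{ on compact intervals}.\tag{5}$$

**Lemma 1.** *For any law and any $x>0$,*

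$$P[Q_t>x]\le \frac t{N(x)},\qquad P[Q_t\le x]\le\exp\Big(1-\frac t{2N(x)}\Big).$$

*For any positive deterministic sequences $u_t$ and $z_t$,*

$$P[\exists t>n:Z_t^2>u_tQ_{t-1}]\ge\Big(1-e^{-\sum_{t>n}G(u_tz_t)}\Big)\inf_{t>n}P[Q_{t-1}\le z_t].$$

*Proof.* The first bound is Markov's inequality applied to $Q_t\wedge x\le\sum_{s\le t}(Z_s^2\wedge x)$. The second is Markov's inequality applied to $e^{-Q_t/x}$, since $e^{-u}\le1-(u\wedge1)/2$ for $u\ge0$.

For the third, let $\kappa$ be the first $t>n$ with $Z_t^2>u_tz_t$. By independence, $P[\kappa<\infty]$ is at least the first factor. Given $\kappa=t$, the variables $Z_1^2,\dots,Z_{t-1}^2$ are independent, and each is stochastically no larger than $Z^2$. Hence $P[Q_{t-1}\le z_t\mid\kappa=t]\ge P[Q_{t-1}\le z_t]$. Sum over $t$. ∎

For $t\ge n\ge\lambda$ we have $b_t^2\le2(q_\alpha+1)g_t^2$. An observation with $t>n$ and $|X_t|\ge2b_t$ forces rejection by time $t$. With $c_\alpha=16(q_\alpha+1)$, it follows from (1) that

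$$P[\tau<\infty]\ge P[\exists t>n:Z_t^2>c_\alpha\psi_tQ_{t-1}]-o(1).\tag{6}$$

**Lemma 2.** *Suppose Assumption 1 holds, and fix $R$. For $T\ge T_0$ and $y\in[2,T]$, put $h=y\sqrt T$. Then:*

1. *with probability at least $1-Cy^{-3/2}$, no $t\in(T,RT]$ has $|X_t'|>h$;*
2. *with probability at least $1-Cy^{-3}$, at most one such $t$ exists;*
3. *with probability at least $1-Cy^{-3}$,*
$$\max_{T<t\le RT}\Big|\sum_{T<s\le t}X'_s\mathbf 1\{|X'_s|\le h\}\Big|\le5h.$$

*Proof.* Let $w=Cy^{-3/2}$ be the threshold in Assumption 1. By enlarging the constants in the conclusion, we may assume $w\le1$. Let $I_t$ be the indicator that the sum in Assumption 1, taken up to time $t$, is at most $w$. These indicators are predictable, and they all equal one outside an event of probability $Cy^{-3}$.

We have $\sum_tI_tP[|X'_t|>h\mid\mathcal F_{t-1}]\le w$. The expected number of times with $I_t|X'_t|>h$ is therefore at most $w$. Conditioning at the earlier time shows that the expected number of pairs of such times is at most $w^2$. This proves parts 1 and 2.

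Let $\xi_t=I_t(X_t'/h)\mathbf 1\{|X_t'|\le h\}$. Since $X'$ is an MDS, both $\sum_t|E[\xi_t\mid\mathcal F_{t-1}]|$ and $\sum_tE[\xi_t^2\mid\mathcal F_{t-1}]$ are at most $w$.

By Freedman [1975, Theorem 1.6], a martingale starting at zero, with increments bounded by one and total conditional variance at most $v$, reaches a level $u$ with probability at most $(ev/u)^u$. Apply this to $\pm(\xi_t-E[\xi_t\mid\mathcal F_{t-1}])/2$, with $u=2$ and $v=w/4$. The centered sums exceed $4$ in absolute value with probability at most $2(ew/8)^2\le w^2$. The conditional means add at most $1$, which proves part 3. ∎

### A.2 Proofs of the results of Sections 3 and 4

*Proof of Proposition 1.* By Itô's lemma, $s^{-1/2}\exp\{(W(s)^2/s-W(1)^2)/2\}$ is a continuous positive local martingale on $[1,\infty)$. It starts at one, and it tends to zero by the law of the iterated logarithm. Given $W(1)$, its supremum therefore exceeds $u\ge1$ with probability $1/u$. So the variable in question is $W(1)^2$ plus an independent $\chi^2_2$ variable. ∎

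*Proof of Proposition 2.*

**Tightness.** Let $2^{\ell-1}<n\le2^\ell$, let $A\ge2$, and let $k_0$ be large. For $k_0\le k<\ell$, apply parts 1 and 3 of Lemma 2 with $R=2$, $T=2^k$ and $y_k=\min(A2^{(\ell-k)/4},2^k)$. Outside an event of probability $C(A^{-3/2}+2^{-3k_0/2})$,

$$\Big|\sum_{2^{k_0}<t\le n}X_t'\Big|\le5\sum_{k_0\le k<\ell}y_k2^{k/2}\le CA\sqrt n.$$

The first $2^{k_0}$ terms and the sum $\sum_t|X_t-X_t'|$ are almost surely finite. Tightness follows.

**A good event.** Set $\eta=\delta/100$, and choose an integer $H$ with $2/(\sqrt H-1)\le\eta$. Let $K=2^J$ and $T_j=2^jn$. For $j\ge J$, call a time $t\in(T_j,T_{j+1}]$ *large* if $|X_t|>\eta\sqrt{jT_j}$. Let $\mathcal G$ be the event that:

- (a) $X_t=X_t'$ for all $t>n$, and $|S_{T_J}|\le\eta\sqrt{JT_J}$;
- (b) for every $j\ge J$, the partial sums within $(T_j,T_{j+1}]$ over times that are not large are at most $5\eta\sqrt{jT_j}$ in absolute value;
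- (c) any two large times $s<t$ satisfy $t>Hs$.

Tightness controls (a). For (b), use part 3 of Lemma 2 with $y=\eta\sqrt j$, which lies in $[2,T_j]$ when $J$ is large. If (c) fails with $s\in(T_j,T_{j+1}]$, then two observations in $(T_j,2HT_j]$ exceed $\eta\sqrt{jT_j}$, and part 2 applies with $R=2H$. The failure probabilities from Lemma 2 total at most $C\eta^{-3}\sum_{j\ge J}j^{-3/2}$. Hence $\lim_J\limsup_nP[\mathcal G^c]=0$.

**Reduction to one observation.** Work on $\mathcal G$, and let $t\in(T_j,T_{j+1}]$ with $j\ge J$. Since $g_t^2\ge jT_j\log2$,

$$\Big|S_t-\sum_{s\le t,\ s\text{ large}}X_s\Big|\le\eta\sqrt{jT_j}\Big(1+5\sum_{i\ge0}2^{-i/2}\Big)\le22\eta g_t.$$

Suppose that $|X_s|\le2g_s$ for all $Kn<s<t$. Because $g_s\le\sqrt{s/t}\,g_t$, property (c) shows that the large times up to $t$, other than the last, contribute at most $2g_t\sum_{i\ge1}H^{-i/2}\le\eta g_t$. So $S_t$ is within $23\eta g_t$ of the last large observation, or of zero if there is none.

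If $D_K\le1-\delta$, this gives $|S_t|\le(1-\delta/4)g_t$ for all $t>Kn$. If $D_K>1+\delta$, take the first $t>Kn$ with $X_t^2>(1+\delta)g_t^2$. This time is large, so $|S_t|\ge(1+\delta/3-23\eta)g_t\ge(1+\delta/10)g_t$.

Finally, for $K$ large and $n\ge\lambda$, we have $|b_t/g_t-1|<\delta/10$ for all $t>Kn$. So neither event in the proposition meets $\mathcal G$. ∎

*Proof of Theorem 1.* Put $X_t'=X_t\mathbf 1\{V_t\le2t\}$. The conditional variances of $X'$ up to time $RT$ total at most $2RT$. Since $\varphi(u)\le u^2$, Assumption 1 holds.

The martingale functional central limit theorem [Helland, 1982, Theorem 3.2] states that $V_t/t\to1$ and the conditional Lindeberg condition imply $S_{\lfloor ns\rfloor}/\sqrt n\Rightarrow W(s)$ on compact intervals. This gives (2). It also gives $\max_{t\le Kn}X_t^2/n\to0$ in probability.

Under the hypothesis of part 1, $P[D_K>1-\delta]\to0$. So $\lim_K\limsup_nP[\mathcal C_K]=0$ by Proposition 2, and calibration follows from (2).

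For part 2, we have $P[D_1>1+\delta]=P[D_K>1+\delta]+o(1)$ for each $K$. Proposition 2 then gives

$$\limsup_nP[D_1>1+\delta]\le\limsup_nP[\tau<\infty]\le\alpha.$$

The left side does not depend on $\alpha$, so it is zero. ∎

### A.3 Proof of Proposition 3

**Verifying Assumption 1.** Let $X_t'=X_t\mathbf 1\{0<\omega_t^2Q_{t-1}\le2t\}$. This is an MDS, and by (1) it eventually equals $X_t$. Put $r=y^{1/4}$, so that $T/r\ge T^{3/4}$ is large. By Lemma 1,

$$P[Q_T\le a_{T/r}]\le e^{1-r/2}\le Cy^{-3}.\tag{7}$$

Off this event, for $T<t\le RT$ we have $|X_t'|/(y\sqrt T)\le|Z_t|/\sqrt x$, where $x=y^2a_{T/r}/(2R)$. By (3) and (4),

$$N(x)\ge\frac{y^{7/4}T}{2Rr}=\frac{y^{3/2}T}{2R}.$$

By (4) again, the sum in Assumption 1 is at most $8R^2y^{-3/2}$.

**The Donsker property.** Fix $0<\rho<1<K$. By (5), the monotonicity of $Q$ and $a_{cn}/a_n\to c$, we have $Q_{\lfloor ns\rfloor}/a_n\to s$ in probability, uniformly on compact intervals. So by (1), the predictable variables $d_t=\omega_t\sqrt{a_n/n}-1$ tend to zero in probability, uniformly over $\rho n<t\le Kn$.

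Fix $\zeta>0$, and split $Z_t$ into the centered versions of $Z_t\mathbf 1\{Z_t^2\le a_n\}$ and $Z_t\mathbf 1\{Z_t^2>a_n\}$. The first has variance at most $m(a_n)=a_n/n$. By (4), the second has absolute mean at most $6\sqrt{a_n}/n$. Doob's inequality gives

$$E\max_{t\le Kn}\Big|a_n^{-1/2}\sum_{\rho n<s\le t}d_s\mathbf 1\{|d_s|\le\zeta\}Z_s\Big|\le\zeta(2\sqrt K+6K).$$

Since $\zeta$ is arbitrary, (5) yields $(S_{\lfloor ns\rfloor}-S_{\lfloor\rho n\rfloor})/\sqrt n\Rightarrow W(s)-W(\rho)$ on $[1,K]$. By the tightness in Proposition 2, $S_{\lfloor\rho n\rfloor}/\sqrt n$ is negligible as $n\to\infty$ and then $\rho\to0$. ∎

### A.4 Proof of the coverage formula (Theorem 2)

It suffices to work along a subsequence on which $\Lambda(n)\to\Lambda_*\in[0,\infty]$. Write $\Lambda_n(c)=\sum_{t\ge n}G(ca_t\psi_t)$.

**Changing the constant.** We claim that

$$\Lambda_n(c)\to\Lambda_*/c\quad\text{for every }c>0.\tag{8}$$

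The summands are nonincreasing, so the sum differs from the corresponding integral by $o(1)$. For fixed $K$, the range $t\le Kn$ contributes at most $KnG(ca_n)=o(1)$.

Let $c'>0$ and $0<r<c/c'$. Recall that $a_{rt}/a_t\to r$, and note that $\psi_{rt}/\psi_t\le1+|\log r|/\log K$ for $t\ge Kn$. So for $K\ge1/r$ and $n$ both large, $c'a_{rt}\psi_{rt}\le ca_t\psi_t$ for all $t\ge Kn$. Substituting $s=rt$ gives

$$\Lambda_n(c)\le r^{-1}\Lambda_n(c')+o(1).$$

Applying this to the pairs $(c,1)$ and $(1,c)$ proves (8).

**The case $\Lambda_*=\infty$.** Apply Lemma 1 with $u_t=c_\alpha\psi_t$ and $z_t=2a_t$. Both factors tend to one, by (8) and (5). Hence $P[\tau<\infty]\to1$ by (6). From now on assume $\Lambda_*<\infty$.

**Removing the random normalization.** Fix $\zeta\in(0,1)$. We claim that, with probability tending to one,

$$\text{every }t>n\text{ with }Z_t^2>\tfrac18\psi_t(Q_{t-1}\wedge a_t)\text{ satisfies }|Q_{t-1}/a_t-1|\le\zeta.\tag{9}$$

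Let $p_n=\sup_{t>n}P[|Q_{t-1}/a_t-1|>\zeta]$, which tends to zero by (5). For each $t$, either $Q_{t-1}\le a_{\sqrt t}$, or $Q_{t-1}\wedge a_t\in(a_{t/(k+1)},a_{t/k}]$ for an integer $1\le k\le\sqrt t$. By Lemma 1, these events have probabilities at most $e^{1-\sqrt t/4}$ and $e^{1-k/4}$ respectively. Since $Z_t$ is independent of $Q_{t-1}$, the probability that (9) fails is at most

$$\sum_{t>n}e^{1-\sqrt t/4}+\sum_{k\ge1}\big(p_n\wedge e^{1-k/4}\big)\sum_{t>n,\ t\ge k^2}G\big(\tfrac18\psi_ta_{t/(k+1)}\big).$$

Consider the inner sum. By (3), each term is at most $8(k+1)/t$, so the terms with $t\le(k+1)n$ total at most $8(k+1)\log(k+1)$. Grouping the other terms by the value of $\lfloor t/(k+1)\rfloor$ bounds their total by $(k+1)\Lambda_n(1/8)$. By (8), the inner sum is thus $O(k^2)$, uniformly for large $n$. Dominated convergence proves the claim.

**Factorization.** Let $\tilde D_K=\sup_{t>Kn}Z_t^2/(a_t\psi_t)$. This variable is independent of $\{\tau>Kn\}$. By (8), for each $c>0$,

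$$P[\tilde D_K\le c]=\prod_{t>Kn}\big(1-G(ca_t\psi_t)\big)\to e^{-\Lambda_*/c}.$$

By (1) and (9), the ratio of $X_t^2/g_t^2$ to $Z_t^2/(a_t\psi_t)$ tends to one in probability, uniformly over those $t>n$ at which either exceeds $1/4$. So for $0<\delta<1/4$, up to events of vanishing probability,

$$\{\tilde D_K\le1-2\delta\}\subset\{D_K\le1-\delta\},\qquad\{D_K\le1+\delta\}\subset\{\tilde D_K\le1+2\delta\}.$$

Now $\{\tau=\infty\}=\{\tau>Kn\}\cap\mathcal C_K^c$. Using Propositions 2 and 3 and equation (2), and letting $K\to\infty$ after $n\to\infty$, we obtain

$$(1-\alpha)e^{-\Lambda_*/(1-2\delta)}\le\liminf_nP[\tau=\infty]\le\limsup_nP[\tau=\infty]\le(1-\alpha)e^{-\Lambda_*/(1+2\delta)}.$$

Let $\delta\to0$. ∎

### A.5 Proof of the characterization (Theorem 3)

Statement 1 clearly implies statement 2.

Suppose $\Lambda(n)\to0$. Since $\psi_t<2$ for $t\le2n$, we have $nG(2a_{2n})\le\Lambda(n)\to0$. For $x\in[2a_{2n},2a_{2n+2}]$, (3) gives $\varepsilon(x)\le(4n+4)G(2a_{2n})$. So $Z\in\mathrm{DAN}$, and Theorem 2 gives calibration.

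Suppose the test is valid. Apply (6) and Lemma 1 with $u_t=c_\alpha\psi_t$ and $z_t=a_{2t}$, for which $P[Q_{t-1}\le z_t]\ge1/2$. Keeping only the terms with $t\le2n$ gives

$$P[\tau<\infty]\ge\tfrac12\big(1-\exp\{-nG(2c_\alpha a_{4n})\}\big)-o(1).$$

For $\alpha\le1/4$, it follows that $\limsup_nnG(2c_\alpha a_{4n})\le-\log(1-2\alpha)\le4\alpha$. For $x\in[2c_\alpha a_{4n},2c_\alpha a_{4n+4}]$, (3) gives $\varepsilon(x)\le2c_\alpha(4n+4)G(2c_\alpha a_{4n})$. Therefore

$$\limsup_{x\to\infty}\varepsilon(x)\le32\alpha c_\alpha.$$

Since $c_\alpha=O(\log(1/\alpha))$, letting $\alpha\to0$ shows that $Z\in\mathrm{DAN}$. Theorem 2 and validity now force $\Lambda(n)\to0$. ∎

### A.6 Proof of the integral test (Theorem 4)

**Part 1.** For $c\ge1$ and large $t$, (3) gives

$$ca_t\log t\le a_{ct}\log(ct),\qquad c^{-1}a_t\log t\ge a_{t/c}\log(t/c).$$

Hence the convergence of $\sum_tG(ca_t\log t)$ does not depend on $c>0$. Since $\psi_t\sim\log t$ for fixed $n$, it is equivalent to $\Lambda(n)<\infty$.

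Suppose the series diverge, and fix $c>0$. Apply Lemma 1 with $u_t=c\log t$ and $z_t=a_{2t}$. For every large $n$, with probability at least $1/2$, some $t>n$ has $Z_t^2>cQ_{t-1}\log t$. So this inequality holds infinitely often with probability at least $1/2$.

That event is invariant under finite permutations, so it has probability one by the Hewitt–Savage law. Since $c$ is arbitrary, (1) gives $\limsup_tX_t^2/(t\log t)=\infty$ almost surely. The claim follows from $|X_t|\le|S_t|+|S_{t-1}|$.

**Part 2.** Suppose $\Lambda$ is finite, and put $\bar G(x)=G(2x\log x)$. Substitute $t=N(x)$ in $\int G(a_t\log t)\,dt$. Since $\log N(x)\le2\log x$ for large $x$, we get $\int^\infty\bar G\,dN<\infty$. Because $\bar G$ is nonincreasing, this implies $\bar G(x)N(x)\to0$.

Choose $x_0\ge e$ with $\bar GN\le1/2$ on $[x_0,\infty)$, and define

$$I(v)=\int_{x_0}^v\frac{d\log m(x)}{\log x}=\int_{x_0}^v\frac{\bar G(x)+P[x<Z^2\le2x\log x]}{m(x)\log x}\,dx.$$

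Since $dx/m=dN+N\,d\log m$, the term involving $\bar G$ is at most $\int_{x_0}^\infty\bar G\,dN+I(v)/2$.

For the other term, let $\xi\ge1$ solve $2\xi\log\xi=Z^2$, so that the event in question is $\{\xi\le x<Z^2\}$. On $\{\xi>x_0\}$,

$$\int_\xi^{Z^2}\frac{dx}{m(x)\log x}\le\frac{Z^2}{m(\xi)\log\xi}=2N(\xi).$$

The event $\{\xi\le x_0\}$ contributes a bounded amount. Also $E[(N(\xi)-N(x_0))_+]=\int_{x_0}^\infty\bar G\,dN<\infty$. By Fubini's theorem, $I(v)\le C+I(v)/2$ for all $v$, so $I(\infty)<\infty$.

Writing $1/\log x=\int_x^\infty du/(u\log^2u)$ shows that $I(\infty)<\infty$ is equivalent to $\mathcal I<\infty$. This proves the first claim.

If $\mathcal I<\infty$, the monotonicity of $m$ gives $\log m(x)=o(\log x)$. Then $G(x)\le m(x)/x=x^{-1+o(1)}$, and all moments of order below two are finite. This proves the second claim.

**Part 3.** Let $\varepsilon^*(x)=\sup_{u\ge x}\varepsilon(u)$. The hypotheses give $\int^\infty\varepsilon^*(x)\,dx/(x\log x)<\infty$. Since $\varepsilon^*$ is nonincreasing, $\varepsilon^*(x)\log\log x\to0$.

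Choose $c>0$ with $a_t\ge ct$ for large $t$. For large $n$ and $t\ge n$ we have $\psi_t\le\log t$, and so

$$G(a_t\psi_t)\le\frac{\varepsilon^*(a_t)}{t\,\psi_t^{1-\varepsilon^*(a_t)}}\le\frac{2\varepsilon^*(ct)}{t\psi_t}.$$

The sum over $n\le t\le n^2$ is $O(\varepsilon^*(cn)\log\log n)=o(1)$. For $t>n^2$ we have $\psi_t\ge\frac12\log t$, so the remaining sum is bounded by the tail of a convergent series. Thus $\Lambda(n)\to0$, and Theorem 3 applies. ∎

### A.7 Proof of Proposition 4

**The lower limit.** By Theorem 2, we must show that $\liminf_n\Lambda(n)=0$. Let

$$F(u)=\int_{e^u}^\infty G\big(a_t(1+\log t-u)\big)\,dt,$$

so that $\Lambda(\lfloor e^u\rfloor)\le F(u)+o(1)$. For large $B$,

$$\frac1B\int_B^{2B}F(u)\,du\le\int_{e^{4B}}^\infty G(\tfrac12a_t\log t)\,dt+\frac1B\int_1^{4B}\!\!\int_{e^B}^{e^{4B}}G(va_t)\,dt\,dv.$$

The first term on the right tends to zero. In the second, substitute $s=tv/(4B)$. By (3), $va_t\ge4Ba_s\ge a_s\log s$. The second term is therefore at most $4r(B)\log(4B)$, where

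$$r(B)=\int_{e^{B/2}}^{e^{4B}}G(a_s\log s)\,ds.$$

Since $\sum_jr(2^j)<\infty$, we have $\liminf_jj\,r(2^j)=0$. Hence $\liminf_uF(u)=0$.

**The example.** Put $\delta_j=1/(j+1)$, $r_j=\exp\exp(j^2)$, $y_0=1$ and $y_j=r_jx_j$, where $x_j>y_{j-1}$ will be chosen. Define a continuous function $m$ as follows:

- $m(x)=x$ on $[0,1]$;
- $m(x)=m(x_j)(x/x_j)^{\delta_j}$ on $[x_j,y_j]$;
- $m$ is linear on $[y_{j-1},x_j]$, with slope $\delta_jm(x_j)/x_j$.

Then $m(x_j)\le2m(y_{j-1})$, so $m(y_j)$ is bounded independently of the choice of $x_j$. Choose each $x_j$ so large that $m$ is concave and

$$\int_{y_{j-1}}^{y_j}\frac{m'(x)}{\log(e+x)}\,dx\le\frac{Cm(y_j)}{\log x_j}\le2^{-j}.$$

Let $Z$ be symmetric, with $G$ equal to the right derivative of $m$. We have $\varepsilon\le\delta_j$ on $[y_{j-1},y_j)$, so $Z\in\mathrm{DAN}$. The display gives $\sum_tG(ct\log t)<\infty$ for every $c>0$, so $\Lambda$ is finite.

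Now take $n=\lceil N(x_j)\rceil$ and $1\le t/n\le r_j^{1/3}/2$. On $[x_j,y_j]$ we have $N(x)\ge N(x_j)\sqrt{x/x_j}$, so $x_j\le a_t\le4(t/n)^2x_j$. Since $\psi_t\le t/n$, it follows that $a_t\psi_t\in[x_j,y_j)$. By (3), $G(a_t\psi_t)\ge\delta_j/(t\psi_t)$. Summing gives

$$\Lambda(n)\ge\delta_j\big(\log\log r_j-O(1)\big)\to\infty.$$

Theorem 2 completes the proof. ∎

### A.8 Proof of Theorem 5

Suppose the test is calibrated. Then

$$M_n=\sup_{t\ge n}\Big\{\frac{S_t^2}{t+\lambda}-\log\frac{t+\lambda}n\Big\}\Rightarrow\chi^2_3,$$

and in particular $S_n/\sqrt n$ is tight.

**Calibration keeps the weights from being small.** The part of the supremum over $t\ge2n$ equals $M_{2n}-\log2$. Hence

$$P\Big[\max_{n\le t<2n}S_t^2>n\Big]\ge P[M_n>1]-P[M_{2n}>1+\log2].$$

The right side converges to a positive number, which we call $4p$. By tightness, there is a power of two $R$ such that, for all large $n=2^k$, the event

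$$\mathcal A_k=\Big\{\max_{n/R<t\le2n}|S_t-S_{n/R}|>\sqrt n/2\Big\}$$

has probability at least $2p$.

Let $H_k=\sum_{n/R<t\le2n}E[(X_t^2/n)\wedge1\mid\mathcal F_{t-1}]$ and $\delta=p/5$. Stop before this predictable sum exceeds $\delta$. Up to that time, an observation with $|X_t|>\sqrt n$ occurs with probability at most $\delta$. By symmetry, the truncated observations $X_t\mathbf 1\{|X_t|\le\sqrt n\}$ are martingale differences, with total variance at most $\delta n$. Their sums exceed $\sqrt n/2$ in absolute value with probability at most $4\delta$. Thus $P[\mathcal A_k,H_k\le\delta]\le p$, and so $P[H_k>\delta]\ge p$.

Apply the reverse Fatou lemma to the running averages of $\mathbf 1\{H_k>\delta\}$ with weights $1/(k\log k)$. These averages lie in $[0,1]$, so their upper limit is positive with probability at least $p$. On that event $\sum_kH_k/(k\log k)=\infty$.

Let $h_t=E[(X_t^2/t)\wedge1\mid\mathcal F_{t-1}]=1/N(t/\omega_t^2)$, with $h_t=0$ if $\omega_t=0$. Each $t$ enters a bounded number of the sums $H_k$, all with $k$ of order $\log t$, and contributes at most $2h_t$ to each. So, with probability at least $p$,

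$$\sum_t\frac{h_t}{\log t\,\log\log t}=\infty.\tag{10}$$

**Such weights produce crossings.** Since $m(x)\le\sqrt x\,E|Z|$, times with $t/\omega_t^2>t^4$ have $h_t\le E|Z|/t^2$. They may be dropped from (10).

At all other large times, $x_t=9t\log t/\omega_t^2\le t^5$. The function $\varepsilon\ge G$ is bounded away from zero on bounded intervals, so the hypothesis gives $\varepsilon(x_t)\ge c/\log\log t$ for a constant $c>0$. By (3),

$$P[X_t^2>9t\log t\mid\mathcal F_{t-1}]=\frac{\varepsilon(x_t)}{N(x_t)}\ge\frac{c\,h_t}{9\log t\,\log\log t}.$$

By (10) and the conditional Borel–Cantelli lemma, $X_t^2>9t\log t$ infinitely often with probability at least $p$. Since $b_t^2\sim t\log t$, this gives $P[\tau<\infty]\ge p$ for every $\alpha$ and $t_0$. Taking $\alpha<p$ contradicts calibration. ∎

### A.9 Proof of Proposition 5

**Calibration.** Let $\check X_t'$ be the clipped version of the sequence $X_t'$ from Section A.3. Let $2\le y\le T$, $r=y^{1/4}$ and $h=y\sqrt T$. On the $\mathcal F_T$-measurable event $\{Q_T>a_{T/r}\}$, (3) and (4) give

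$$\sum_{T<t\le2T}E[\varphi(X_t'/\sqrt T)\mid\mathcal F_{t-1}]\le\frac{4T}{N(a_{T/r}/4)}\le16r.$$

On this block, the variables $\check X_t'/h$ are bounded by one. Their absolute conditional means total at most $16y^{-3/4}$, and their conditional second moments total at most $32y^{-7/4}$. Freedman's inequality, used as in Lemma 2, and (7) yield

$$P\Big[\max_{T<t\le2T}\Big|\sum_{T<s\le t}\check X_s'\Big|>5y\sqrt T\Big]\le Cy^{-3}.\tag{11}$$

Write $\check S_t=\sum_{s\le t}\check X_s$. The proof of Proposition 2 now applies with (11) in place of Lemma 2. Once $J$ is large, there are no large times. It shows that $\check S_n/\sqrt n$ is tight, and that $\lim_K\limsup_nP[\mathcal C_K]=0$ for the clipped test.

On $(\rho n,Kn]$, no observation is clipped with probability tending to one. Indeed, $\omega_t\sqrt{a_n/n}\to1$ uniformly there in probability, and $nG(ca_n)\to0$ for every $c>0$. So $\check S$ has the Donsker property, by the argument of Section A.3. Calibration follows from (2).

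**Power.** Consider testing $\theta=-\Delta<0$; the other sign is symmetric. The weights do not depend on $\theta$, and by (1) they are almost surely bounded. On DAN we have $E|Z|^{3/2}<\infty$, so the Marcinkiewicz–Zygmund law gives $Q_t=o(t^{4/3})$ almost surely. Hence $\omega_t\ge t^{-1/6}$ eventually.

Choose $B$ with $P[|Z|\le B]>0$. Every clipped term is at least its value at $\theta=0$. For large $t$ with $|Z_t|\le B$, it exceeds that value by $\omega_t\Delta$. So the sum exceeds its value at $\theta=0$ by at least a positive multiple of $t^{5/6}$, eventually.

By (11) with $T=2^j$ and $y=\sqrt j$, and the Borel–Cantelli lemma, the sum at $\theta=0$ is $O(\sqrt{t\log t})$ almost surely. The boundary is therefore crossed with probability one. ∎
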